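# How much clustering can random factors create in a multivariate time series?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X_{nj}=Y_{nj}T_{nj}$, $j=1,\dots,d$, where $\mathbf Y$ is a stationary sequence with Pareto-type marginals and $\mathbf T$ is an independent stationary sequence of lighter-tailed factors. Suppose that the multivariate extremal index of $\mathbf Y$ is at least $\theta\in(0,1)$ in every direction. Under the usual tail regularity, mixing and local dependence conditions, we show that the infimum of the index of $\mathbf X$ over all such models is asymptotic to
$$(1-\theta)\sqrt{\frac{2\theta\log d}{\log(1/\theta)}}\;\exp\Big\{-\sqrt{2\log(1/\theta)\log d}\Big\},\qquad d\to\infty .$$
If the dependence ranges of $\mathbf Y$ and $\mathbf T$ are also restricted, $d$ is replaced by the smallest of the dimension and the two ranges. We also find, to first order, the worst loss when $\theta$ is very close to one. For i.i.d. factors we give dimension-free bounds with optimal constants. An application to rotating sampling closes the paper.

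## 1. Introduction

Random factors acting on a heavy-tailed series are used to describe missing values (Weissman and Cohen [18] 1995), storm losses (Lescourret and Robert [11] 2006) and financial returns (Mikosch and Rezapour [13] 2013). Ferreira and Ferreira ([8], 2015) gave a multivariate framework for such models, which we adopt.

Let $\mathbf X_n=(X_{n1},\dots,X_{nd})$, $n\in\mathbb Z$, with $X_{nj}=Y_{nj}T_{nj}$, and assume the following.

- **(a)** $\mathbf Y$ is stationary, and $1-F_{Y_j}$ is regularly varying with index $-\beta_j<0$.
- **(b)** $\mathbf T$ is stationary, non-negative and independent of $\mathbf Y$, and $0<E(T_{nj}^{\epsilon_j})<\infty$ for some $\epsilon_j>\beta_j$.
- **(c)** With $U_{Y_j}(t)=F_{Y_j}^{-1}(1-1/t)$, the following limit exists for all $n\ge1$ and $\mathbf x_i\in[0,\infty)^d$:
$$\ell^{\mathbf Y}_n(\mathbf x_1,\dots,\mathbf x_n)=\lim_{t\to\infty}tP\Big(\bigcup_{i=1}^n\bigcup_{j=1}^d\{Y_{ij}>U_{Y_j}(t/x_{ij})\}\Big).$$

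The corresponding limits then exist for $\mathbf X$. Throughout, the extremal index in a direction $\boldsymbol\tau\in[0,\infty)^d\setminus\{\mathbf 0\}$ means
$$\theta_{\mathbf Y}(\boldsymbol\tau)=\lim_{n\to\infty}\frac{\ell^{\mathbf Y}_n(\boldsymbol\tau,\dots,\boldsymbol\tau)}{n\,\ell_1^{\mathbf Y}(\boldsymbol\tau)},\tag{1}$$
and likewise for $\mathbf X$. By subadditivity, this limit is also the infimum over $n$. It is the candidate extremal index in the terminology of Basrak and Segers ([1], 2009).

In [8], strong mixing and a local dependence condition ${\tt D}^{(p)}$ are imposed. Under these, (1) is the multivariate extremal index of Nandagopalan ([14], 1994); see Chernick *et al.* ([2], 1991) and Ferreira ([7], 1994). They hold in particular for finitely dependent sequences. Our bounds on (1) need neither condition, and the examples that show their sharpness are finitely dependent.

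A main conclusion of [8] is that a tail independent $\mathbf Y$ gives $\theta_{\mathbf X}\equiv1$, whatever the dependence among the factors. Moreover, in every example evaluated explicitly there, the factors raise the index or leave it unchanged. This work asks whether factors can lower the index, and by how much.

Say that $\mathbf Y$ has *tail range* $k$ if $Y_{ij}$ and $Y_{i'j'}$ are tail independent whenever $|i-i'|\ge k$. Say that $\mathbf T$ has *range* $m$ if $\{\mathbf T_i\}_{i\le0}$ and $\{\mathbf T_i\}_{i\ge m}$ are independent. The value $\infty$ imposes no restriction. For $0<\theta<1$, let
$$\Theta=\Theta(\theta;d,k,m)=\inf\theta_{\mathbf X}(\boldsymbol\tau).$$
The infimum is over all $\boldsymbol\tau$ and all $d$-variate models (a)–(c) with these ranges and with $\theta_{\mathbf Y}\ge\theta$ in every direction. We use the notation
$$N=\min(d,k,m),\qquad\lambda=\log\frac1\theta,\qquad z=\sqrt{2\lambda\log N},\qquad F_\theta(y)=\frac{(1-\theta)\sqrt\theta}{\lambda}\,ye^{-y}.$$

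Our main result (Theorem 5.2) is that, for $\theta$ bounded away from zero,
$$\Theta\sim F_\theta(z)\qquad\text{as }z\to\infty,$$
$$1-\Theta\sim\tfrac12(1-\theta)\log_2N\qquad\text{as }z\to0\text{ and }N\to\infty .$$
Thus factors can turn an index of $0.99$ into one arbitrarily close to $0$, but only if the dimension and both ranges are large.

We first treat i.i.d. factors (Section 2). We then bound the index from below (Section 3), study the neighborhood of tail independence (Section 4) and construct models that attain the bounds (Section 5). Section 6 gives an application.

For one series, the effects of random deletion and of sub-sampling on the index were studied by Weissman and Cohen ([18], 1995) and Robinson and Tawn ([15], 2000). Formulas for the index under random coefficients are given in [1], [8] and [13]. General inequalities for the multivariate index appear in Martins and Ferreira ([12], 2005), Ehlert and Schlather ([5], 2008) and Ferreira and Ferreira ([9], 2020). The standard lower bound there is $\theta_{\mathbf X}(\boldsymbol\tau)\ge\bigvee_j\theta_{X_j}\tau_j/\ell^{\mathbf X}_1(\boldsymbol\tau)$, which with Proposition 2.1 below gives $\Theta\ge\theta/d$. We know of no earlier bound of better order in $d$.

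## 2. Preliminary results and independent factors

Fix $\boldsymbol\tau$ and $n$, and write $\langle\mathbf x,\mathbf q\rangle=\bigvee_jx_jq_j$. We use the spectral representation of stable tail dependence functions (see Falk [6] 2019). It provides a bounded non-negative random $n\times d$ matrix $Q$, with rows $\mathbf Q_i$ and $E(Q_{ij})=1$, such that
$$\ell_n^{\mathbf Y}(\mathbf x_1,\dots,\mathbf x_n)=E\bigvee_{i=1}^n\langle\mathbf x_i,\mathbf Q_i\rangle .$$
Tail independence of $Y_{ij}$ and $Y_{i'j'}$ means that $Q_{ij}\wedge Q_{i'j'}=0$ a.s. Total tail dependence means that $Q_{ij}=Q_{i'j'}$ a.s.

Take $Q$ independent of $\mathbf T$ and put
$$S_{ij}=\frac{\tau_jT_{ij}^{\beta_j}}{E(T_{ij}^{\beta_j})},\qquad V_i=\langle\mathbf S_i,\mathbf Q_i\rangle,\qquad\sigma=E\sum_{i=1}^nV_i .$$
Proposition 2.4 of [8], applied to vectors of dimension $nd$, states that $\ell_n^{\mathbf X}(\boldsymbol\tau,\dots,\boldsymbol\tau)=E\,\ell_n^{\mathbf Y}(\mathbf S_1,\dots,\mathbf S_n)$. Hence
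$$\theta_{\mathbf X}(\boldsymbol\tau)=\lim_{n\to\infty}\frac1\sigma E\bigvee_iV_i=1-\lim_{n\to\infty}\frac1\sigma E\Delta(V),\tag{2}$$
where
$$\Delta(v)=\sum_iv_i-\bigvee_iv_i=\int_0^\infty\big(\#\{i:v_i>u\}-1\big)_+\,du .$$
As a minimum of linear forms with non-negative coefficients, $\Delta$ is non-decreasing, concave and superadditive. All our estimates will be uniform in $n$.

From now on, $\theta_{\mathbf Y}\ge\theta$ in every direction. Since (1) is an infimum, every integrable random vector $\mathbf x\ge\mathbf 0$ independent of $Q$ satisfies
$$E\bigvee_iR_i\ge\theta\,E\sum_iR_i,\qquad\text{where }R_i=\langle\mathbf x,\mathbf Q_i\rangle .\tag{3}$$
Equivalently, $E\Delta(R)\le(1-\theta)E\sum_iR_i$. Our lower bounds come from suitable choices of $\mathbf x$.

**Proposition 2.1.** *Let $\|\mathbf q\|_S=E\langle\mathbf S_0,\mathbf q\rangle$. Then*
$$E\bigvee_iV_i\ge E\bigvee_i\|\mathbf Q_i\|_S,\qquad\sigma=E\sum_i\|\mathbf Q_i\|_S.\tag{4}$$
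*In particular, $\theta_{\mathbf X}(\boldsymbol\tau)\ge\theta_{\mathbf Y}(\boldsymbol\tau)$ if $\boldsymbol\tau$ has only one non-null component. The same holds for every $\boldsymbol\tau$ if the components of $\mathbf Y_0$ are all tail independent, or all totally tail dependent.*

**Proof.** Relation (4) is Jensen's inequality, given $Q$. In each of the three special cases, $\|\mathbf Q_i\|_S$ is a fixed positive multiple of $\langle\boldsymbol\tau,\mathbf Q_i\rangle$. $\square$

The explicit examples of [8] fall under the last two cases. Outside these cases the index can decrease, even with i.i.d. factors (Example 2). The next result limits that decrease. Its first part is the known comparison between dependent and independent maxima (Downey [4] 1990).

**Proposition 2.2.** *If $\mathbf T$ is an i.i.d. sequence of vectors, then $E\bigvee_iV_i\ge(1-e^{-1})\theta\sigma$ and $E\Delta(V)\le\frac32(1-\theta)\sigma$. Hence, in every dimension,*
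$$\theta_{\mathbf X}(\boldsymbol\tau)\ge\max\Big\{(1-e^{-1})\theta,\;1-\tfrac32(1-\theta)\Big\}.$$

**Proof.** Condition on $Q$ and fix $u>0$. Let $C$, $C_1$ and $C_2$ count the indices $i$ for which $V_i$, $\langle\mathbf S_1,\mathbf Q_i\rangle$ and $\langle\mathbf S_1\vee\mathbf S_2,\mathbf Q_i\rangle$, respectively, exceed $u$. Put $p_i=P(V_i>u)$, $\mu=\sum_ip_i$ and $p=P(C_1>0)$. Then $p\le1\wedge\mu$, so
$$P(C>0)\ge1-e^{-\mu}\ge(1-e^{-1})p.$$
Integrating and using (3) with $\mathbf x=\mathbf S_1$ gives the first bound.

For the second, we claim that
$$2E(C-1)_+\le E(C_1-1)_++E(C_2-1)_+=3\mu-\sum_ip_i^2-3p+p^2.\tag{5}$$
The right side decreases in $p\in[0,1]$. If $\mu\le1$, it is at least $\mu^2-\sum_ip_i^2=E(C(C-1))$, which proves (5).

If $\mu>1$, the right side is at least $2(\mu-1)+\operatorname{Var}C$, while the left side equals $2(\mu-1)+2P(C=0)$. For $1<\mu\le2$,
$$2P(C=0)\le E\big((C-1)(C-2)\big)=\operatorname{Var}C+(\mu-1)(\mu-2)\le\operatorname{Var}C.$$
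For $\mu>2$, Chebyshev's inequality gives $2P(C=0)\le\operatorname{Var}C$. This proves (5).

Now integrate (5) and apply (3) to $\mathbf S_1$ and to $\mathbf S_1\vee\mathbf S_2$. We obtain $2E\Delta(V)\le(1-\theta)(\sigma+2\sigma)$. $\square$

For dependent factors we need two further tools. Say that a seminorm on $[0,\infty)^d$ has *height* $D\ge1$ if there is a bounded random vector $\mathbf Z\ge\mathbf 0$ with
$$\|\mathbf q\|=E\langle\mathbf Z,\mathbf q\rangle\quad\text{and}\quad\langle\mathbf Z,\mathbf q\rangle\le D\|\mathbf q\|\quad\text{for all }\mathbf q .$$

**Remark 2.3.** (i) The seminorm $\|\cdot\|_S$ has height $d$. This follows from the usual change of generator of a D-norm (see [6]). Let $\Sigma$ be the average of $S_{0j}/\tau_j$ over the indices with $\tau_j>0$, and take $\mathbf Z=\mathbf S_0/\Sigma$ under the probability $\Sigma\,dP$. Then $\langle\mathbf Z,\mathbf q\rangle\le d\langle\boldsymbol\tau,\mathbf q\rangle\le d\|\mathbf q\|_S$.

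(ii) Given $\mathbf T$, the seminorm $M^{-1}\sum_{t=1}^M\langle\mathbf S_t,\mathbf q\rangle$ has height $M$, whatever the dimension.

The second tool is a variant of the construction of de Haan ([3], 1984). Let $\pi:(0,\infty)\to[0,\infty)$ be non-increasing, right-continuous and eventually null. Let $\{\rho_l\}$ be a Poisson process with mean number of points $\pi(\rho)$ in $(\rho,\infty)$. Mark its points with i.i.d. copies $\mathbf Z_l$ of $\mathbf Z$, all independently of $Q$. We shall use (3) with the bounded vector $\mathbf x=\bigvee_l\rho_l\mathbf Z_l$.

Given $Q$, the event $\{R_i\le u\}$ says that there is no marked point in a set of intensity
$$\Lambda_i(u)=E\big(\pi(u/\langle\mathbf Z,\mathbf Q_i\rangle)\mid Q\big),\qquad\pi(\infty)=0.$$
Therefore
$$P(R_i\le u\text{ for all }i\in I\mid Q)\ge\exp\Big\{-\sum_{i\in I}\Lambda_i(u)\Big\},\tag{6}$$
with equality when $|I|=1$.

## 3. A lower bound for the multivariate extremal index

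In this section we fix $\theta_0\in(0,1)$ and $\eta>0$, and let $\theta\in[\theta_0,1)$. We begin by choosing $\pi$.

**Proposition 3.1.** *There is $z_0=z_0(\theta_0,\eta)\ge1$ with the following property. For each $\theta\in[\theta_0,1)$ and $D\ge1$ one can choose $\pi$ so that, for every random variable $W$ with $0\le W\le D$ and $E(W)=1$, the function $\Lambda(u)=E\,\pi(u/W)$ satisfies*
$$\int_0^\infty\Big(\theta\big(1-e^{-\Lambda(u)}\big)-e^{-1/u}\Lambda(u)\Big)du\ge\delta(D):=e^{-2\eta}F_\theta\Big(\sqrt{2\lambda\log D+z_0^2}\Big).\tag{7}$$

**Proof.** For real $t$, put
$$\zeta(t)=\sqrt{2\lambda(-t)_+},\qquad g(t)=e^{-\eta}\sqrt\theta\,e^{-\zeta(t)},\qquad G(t)=\int_{-\infty}^tg(s)\,ds .$$
Then $g$ is non-decreasing, and $G(t)=\lambda^{-1}(1+\zeta(t))g(t)$ for $t\le0$. Let $\phi(x)=(1-e^{-x})/x$ and
$$J(t)=\int_{\mathbb R}g(t+s)\Big(\theta\,\phi\big(g(t+s)e^s\big)-e^{-e^s}\Big)ds .$$

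*Step 1: $J(t)/g(t)\to\eta$ as $y=\zeta(t)\to\infty$, uniformly in $\theta\in[\theta_0,1)$.*

We work along an arbitrary sequence of pairs $(\theta,t)$ with $y\to\infty$. For large $y$ there is $h\in(0,-t)$ with $\theta G(t+h)=G(t)$. With $y'=\zeta(t+h)$, this equation reads $\int_{y'}^y\frac{v}{1+v}\,dv=\lambda$. Since $\lambda$ is bounded,
$$y-y'=\lambda\big(1+y^{-1}+O(y^{-2})\big),\qquad h=\frac{y^2-y'^2}{2\lambda}=y+1-\frac\lambda2+O(y^{-1}).$$
Consequently
$$\frac{\theta g(t+h)}{g(t)}\to1,\qquad c:=g(t+h)e^h\to e^{1-\eta}.$$

Write $g_t(s)=g(t+s)/g(t)$. Subtracting $\theta G(t+h)-G(t)=0$ from $J(t)$ gives
$$\begin{aligned}J(t)={}&\theta g(t+h)\int_{\mathbb R}g_{t+h}(s)\Big(\phi\big(c\,g_{t+h}(s)e^s\big)-\mathbf 1_{\{s<0\}}\Big)ds\\&-g(t)\int_{\mathbb R}g_t(s)\Big(e^{-e^s}-\mathbf 1_{\{s<0\}}\Big)ds .\end{aligned}$$

Since $|\log g_t(s)|\le2\lambda|s|/\zeta(t)$, both $g_t$ and $g_{t+h}$ tend to $1$ pointwise. In absolute value, the first integrand is at most $ce^s$ for $s<0$ and $e^{-s}/c$ for $s>0$. The second is at most $e^s$ for $s<0$ and, eventually, $e^se^{-e^s}$ for $s>0$. So dominated convergence applies.

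If $\gamma$ is Euler's constant, then for $b>0$
$$\int_{\mathbb R}\big(e^{-be^s}-\mathbf 1_{\{s<0\}}\big)ds=-\gamma-\log b,\qquad\int_{\mathbb R}\big(\phi(be^s)-\mathbf 1_{\{s<0\}}\big)ds=1-\gamma-\log b .$$
The second identity follows from the first, because $\phi(x)=\int_0^1e^{-xv}dv$. Thus $J(t)/g(t)\to(\eta-\gamma)+\gamma=\eta$.

We can therefore choose $z_0\ge1$ so that $J(t)\ge0$ whenever $\zeta(t)\ge z_0$. We also require $\theta_0z_0(1-e^{-\eta})\ge1$.

*Step 2: truncation.* Put $t_0=-\log D-z_0^2/(2\lambda)$ and
$$\pi(\rho)=\rho^{-1}g(t_0-\log\rho)\,\mathbf 1_{\{\rho<1\}}.$$
Denote the left side of (7) by $\mathcal I(\Lambda)$. For $0<w\le D$, let $\Lambda_w(u)=\pi(u/w)/w$ and $t=t_0+\log w$, so that $\zeta(t)\ge z_0$. The substitution $u=e^{-s}$ shows that $\mathcal I(\Lambda_w)$ is the integral defining $J(t)$, restricted to $s>-\log w$. Using $\phi\le1$ and $e^{-x}\ge1-x$, we get
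$$\mathcal I(\Lambda_w)\ge J(t)+\int_{-\infty}^{-\log w}g(t+s)(1-\theta-e^s)\,ds\ge(1-\theta)G(t_0)-\frac{g(t_0)}w .$$

The functional $\mathcal I$ is concave, and $\Lambda$ is the mean of $\Lambda_W$ under the probability $W\,dP$. Under that probability, $1/W$ has mean at most $1$. Hence
$$\mathcal I(\Lambda)\ge g(t_0)\Big(\frac{1-\theta}\lambda\big(1+\zeta(t_0)\big)-1\Big)\ge e^{-2\eta}F_\theta(\zeta(t_0)).$$
The last step uses $(1-\theta)/\lambda\ge\theta_0$ and the second requirement on $z_0$. $\square$

**Proposition 3.2.** *Every seminorm of height $D$ satisfies*
$$E\bigvee_i\|\mathbf Q_i\|\ge\delta(D)\,E\sum_i\|\mathbf Q_i\| .$$

**Proof.** Take $\pi$ from Proposition 3.1 and condition on $Q$. Put $a_i=\|\mathbf Q_i\|$ and $a=\bigvee_ia_i$. Rows with $a_i=0$ have $R_i=0$ and can be discarded. By (6) and the tangent line to the concave function $1-e^{-x}$ at $x=a/u$,
$$P\Big(\bigvee_iR_i>u\Big)\le1-\Big(1+\frac au\Big)e^{-a/u}+e^{-a/u}\sum_i\Lambda_i(u).$$
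The integral of $1-(1+a/u)e^{-a/u}$ over $u>0$ equals $a$. Also $e^{-a/u}\le e^{-a_i/u}$, and (7) with $W=\langle\mathbf Z,\mathbf Q_i\rangle/a_i$ gives
$$\int_0^\infty e^{-a_i/u}\Lambda_i(u)\,du\le\theta E(R_i)-\delta(D)a_i .$$
Integrating over $u$ and then over $Q$, we find
$$E\bigvee_iR_i-\theta E\sum_iR_i\le E(a)-\delta(D)E\sum_ia_i.$$
The left side is non-negative by (3). $\square$

Bounding a maximum by a threshold plus a sum of marginal terms goes back to Lai and Robbins ([10], 1976). The tangent line is a smooth form of this device, and it is what gives the exact constant.

To replace the dimension by the range of the factors, we need a comparison between maxima of averages and maxima of independent variables.

**Proposition 3.3.** *Let $\xi_b$ be finitely many independent, non-negative, integrable variables. For each $b$, let $\bar\xi_b$ be the average of variables $\xi_{b,1},\dots,\xi_{b,H}$ distributed as $\xi_b$, with $\xi_{b,h}$ and $\xi_{b,h'}$ independent whenever $|h-h'|\ge K$. Then, for any joint law of the $\bar\xi_b$ and any $0<\varepsilon\le1/2$,*
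$$E\bigvee_b\bar\xi_b\le\Big(\frac1{1-\varepsilon}+\sqrt{\frac{2K}{H\varepsilon^3}}\Big)E\bigvee_b\xi_b .$$

**Proof.** Let $v\le w$ be the quantiles of $\xi=\bigvee_b\xi_b$ of orders $\varepsilon$ and $1-\varepsilon$. Then
$$v\le\frac{E(\xi\wedge v)}{1-\varepsilon},\qquad w\le\frac{E(\xi)}\varepsilon .$$
Independence gives $\sum_bP(\xi_b>u)\le-\log P(\xi\le u)\le P(\xi>u)/P(\xi\le u)$. Therefore
$$\sum_bP(\xi_b>v)\le\frac1\varepsilon,\qquad\sum_bE(\xi_b-w)_+\le\frac{E(\xi-w)_+}{1-\varepsilon}.$$

Write $x=x\wedge v+\psi(x)+(x-w)_+$, where $\psi(x)=(x\wedge w-v)_+$. Let $\bar\psi_b$ be the average of the $\psi(\xi_{b,h})$. Its variance is at most $(2K/H)w^2P(\xi_b>v)$, so
$$E\bigvee_b\bar\psi_b\le\bigvee_bE\psi(\xi_b)+\Big(\sum_b\operatorname{Var}\bar\psi_b\Big)^{1/2}\le E\psi(\xi)+w\sqrt{\frac{2K}{H\varepsilon}} .$$
It remains to insert these bounds in
$$E\bigvee_b\bar\xi_b\le v+E\bigvee_b\bar\psi_b+\sum_bE(\xi_b-w)_+ .\qquad\square$$

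**Proposition 3.4.** *There is $B=B(\theta_0,\eta)\ge1$ such that, for all $\theta\in[\theta_0,1)$ and all $d,k,m$,*
$$\Theta\ge e^{-3\eta}F_\theta\big(\sqrt{z^2+B}\big).$$

**Proof.** If $N=d$, then (4), Remark 2.3(i) and Proposition 3.2 give $E\bigvee_iV_i\ge\delta(N)\sigma$.

Suppose that $N=k$ or $N=m$. Take an integer $l\ge2$ and put
$$M=l^2N,\qquad a_i=\frac1M\sum_{t=1}^M\langle\mathbf S_t,\mathbf Q_i\rangle .\tag{8}$$
Then $E\sum_ia_i=\sigma$. Proposition 3.2, applied given $\mathbf T$, yields $E\bigvee_ia_i\ge\delta(M)\sigma$.

For a residue $c$ modulo $l$, delete the indices $i$ with $\lceil i/N\rceil\equiv c$. Any given index is deleted for exactly one $c$. So, for some $c$, the remaining intervals $I_b$ satisfy
$$E\bigvee_b\bigvee_{i\in I_b}a_i\ge(1-1/l)\,\delta(M)\sigma .$$
These intervals have length at most $(l-1)N$ and are more than $N$ apart.

Put $\xi_{b,h}=\bigvee_{i\in I_b}\langle\mathbf S_{i+h},\mathbf Q_i\rangle$ and $\xi_b=\xi_{b,0}$. The differences $t-i$, with $1\le t\le M$ and $i\in I_b$, lie in an interval of $H=M+lN$ integers. Let $\bar\xi_b$ be the average of $\xi_{b,h}$ over $h$ in that interval. Then
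$$\bigvee_{i\in I_b}a_i\le(1+1/l)\,\bar\xi_b .$$

Now condition on $Q$. Each $\xi_{b,h}$ is distributed as $\xi_b$.

- If $N=k$, at most one $I_b$ contains a non-null row. Hence $E\bigvee_b\bar\xi_b=E\bigvee_b\xi_b$.
- If $N=m$, the $\xi_b$ are independent. Proposition 3.3 applies with $K=lN$, so that $K/H=1/(l+1)$.

In both cases $\bigvee_b\xi_b\le\bigvee_iV_i$. Choosing first $\varepsilon$ and then $l$, depending only on $\eta$, we obtain
$$E\bigvee_iV_i\ge e^{-\eta}\delta(l^2N)\sigma.$$
Since $F_\theta$ decreases on $[1,\infty)$, the result follows from (2) with $B=z_0^2+4\log(1/\theta_0)\log l$. $\square$

## 4. Near tail independence

When $\theta$ is very close to one, it is more accurate to estimate $\Delta$ directly. For $0<\varepsilon\le1$ and $D\ge1$, define
$$c(\varepsilon)=\int_0^\infty\frac{(1-e^{-x})^2}{(x+\varepsilon)^2}\,dx,\qquad\kappa(D)=\inf_{0<\varepsilon\le1}\frac{1+\log(D/\varepsilon)}{c(\varepsilon)} .$$
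As $\varepsilon\downarrow0$, we have $c(\varepsilon)\uparrow2\int_0^\infty(e^{-x}-e^{-2x})x^{-1}dx=2\log2$. Thus $\kappa(D)\sim\frac12\log_2D$ as $D\to\infty$.

**Proposition 4.1.** *If $\|\cdot\|$ has height $D$ and $a_i=\|\mathbf Q_i\|$, then*
$$E\Delta(a)\le(1-\theta)\,\kappa(D)\,E\sum_ia_i .$$

**Proof.** Take $\pi(\rho)=\rho^{-1}\mathbf 1_{\{\rho<1/\varepsilon\}}$ and condition on $Q$. With $W_i=\langle\mathbf Z,\mathbf Q_i\rangle$, we have $\Lambda_i(u)=u^{-1}E(W_i\mathbf 1_{\{W_i>\varepsilon u\}})$. Hence
$$(a_i/u-\varepsilon)_+\le\Lambda_i(u)\le(a_i/u)\,\mathbf 1_{\{u<Da_i/\varepsilon\}}.$$
The upper bound gives $E(R_i)\le a_i(1+\log(D/\varepsilon))$.

Let $i_0$ maximize $a_i$. By (6), the events $\{R_i>u\}$ and $\{R_{i_0}>u\}$ are non-negatively correlated. Therefore
$$E(R_i\wedge R_{i_0})\ge\int_0^{a_i/\varepsilon}\big(1-e^{-(a_i/u-\varepsilon)}\big)^2du=c(\varepsilon)a_i .$$
Since $\Delta(R)\ge\sum_{i\ne i_0}R_i\wedge R_{i_0}$, we get $E\Delta(R)\ge c(\varepsilon)\Delta(a)$. Now integrate over $Q$ and apply (3). $\square$

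**Proposition 4.2.** *There are finite constants $C_N$, depending only on $N$, with $C_N\sim\frac12\log_2N$ as $N\to\infty$, such that for all $\theta\in(0,1)$*
$$1-\Theta\le C_N(1-\theta).$$

**Proof.** Let $l=\lceil\log N\rceil+2$ and $C_N=(1-1/l)^{-2}\kappa(l^2N)+3$. If $N=d$, the result follows from (4), Remark 2.3(i) and Proposition 4.1.

Suppose that $N=k$ or $N=m$. At level $u$, the integrand of $\Delta(V)$ counts the pairs of successive elements of $\{i:V_i>u\}$. Write $\Delta(V)=\Delta_1+\Delta_2$, where $\Delta_1$ accounts for the pairs at distance less than $N$.

*Close pairs.* Let $M$ and $a_i$ be as in (8). Consider the $l$ partitions of $\{1,\dots,n\}$ obtained by cutting after every $l$-th multiple of $N$. A close pair is separated by at most one of them. So one partition $\{I_b\}$ satisfies
$$(1-1/l)E\Delta_1\le\sum_bE\Delta(V_{I_b}).$$

For each $b$, at least $(1-1/l)M$ shifts $h$ have $I_b+h\subset\{1,\dots,M\}$. Summing over these shifts, $a_i\ge M^{-1}\sum_h\langle\mathbf S_{i+h},\mathbf Q_i\rangle$ for $i\in I_b$. Since $\Delta$ is non-decreasing and superadditive, and $\mathbf T$ is stationary,
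$$E\Delta(a_{I_b})\ge(1-1/l)E\Delta(V_{I_b}).$$
Also $\sum_b\Delta(a_{I_b})\le\Delta(a)$. Proposition 4.1, applied given $\mathbf T$, now gives
$$E\Delta_1\le(1-1/l)^{-2}\kappa(M)(1-\theta)\sigma .$$

*Distant pairs.* If $N=k$, then $\Delta_2=0$. Let $N=m$, and define $V'$ as $V$ but with i.i.d. copies of $\mathbf S_0$ in place of the $\mathbf S_i$. Given $Q$, put $p_i=P(V_i>u)$. The variable $V_i$ is independent of $\{V_{i'}\}_{i'\ge i+m}$. So the mean number of distant pairs at level $u$ is at most
$$\sum_ip_i\Big(1\wedge\sum_{i'>i}p_{i'}\Big)\le\frac e{e-1}\sum_ip_i\Big(1-\prod_{i'>i}(1-p_{i'})\Big).$$
The last sum is the mean of $(\#\{i:V_i'>u\}-1)_+$. By Proposition 2.2,
$$E\Delta_2\le\frac e{e-1}E\Delta(V')\le3(1-\theta)\sigma.$$
Adding the two bounds and using (2) completes the proof. $\square$

## 5. Some particular cases that attain the bounds

The extremal models are M4 processes (Smith and Weissman [17] 1996) with missing values. Their shocks travel across the components at several scales. The factors follow the shocks at all these scales at once.

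Take $L\ge0$ and positive integers $K,b_1,\dots,b_L$. Put $D_0=1$, $D_r=b_1\cdots b_r$ and $D=D_L$, and suppose that $D\le d$. Let $[j]_r\in\{0,\dots,D_r-1\}$ be the residue of $j$ modulo $D_r$. The weights
$$w_r=(1-\theta)\theta^r\quad(0\le r\le L),\qquad w_{L+1}=\theta^{L+1}$$
add up to one. Using independent unit Fréchet variables $W$, define
$$Y_{nj}=\frac{w_0}K\bigvee_{i=0}^{K-1}W^{0}_{n-i}\;\vee\;\bigvee_{r=1}^Lw_r\,W^{r,[j]_{r-1}}_{n-[j]_r}\;\vee\;w_{L+1}W_n^{L+1,[j]_L}.\tag{9}$$
This sequence has unit Fréchet marginals and range $K\vee D$.

Let $\{A_n\}$ be a stationary sequence, independent of $\mathbf Y$, with uniform marginals on the residues modulo $D$. Put
$$T_{nj}=\mathbf 1_{\{j\equiv A_n\ (\mathrm{mod}\ D)\}},\qquad\boldsymbol\tau^*=(1/D,\dots,1/D).$$

**Proposition 5.1.** *In this model, $\theta\le\theta_{\mathbf Y}\le\theta+(1-\theta)/K$ in every direction, and*
$$\theta_{\mathbf X}(\boldsymbol\tau^*)=\frac{w_0}K+\sum_{r=1}^Lw_r\sum_{c=0}^{D_{r-1}-1}P(E_{rc})+w_{L+1}.\tag{10}$$
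*Here $E_{rc}$ is the event that $A_i\equiv i\pmod{D_r}$ for at least one of the $b_r$ indices $i\in[0,D_r)$ with $i\equiv c\pmod{D_{r-1}}$.*

**Proof.** Consider a process $Y_{nj}=\bigvee_{\alpha,i}a_{\alpha ij}W^\alpha_{n-i}$ with unit Fréchet marginals and finitely many non-null coefficients. It satisfies
$$\ell_n^{\mathbf Y}(\mathbf x_1,\dots,\mathbf x_n)=\sum_\alpha\sum_{s\in\mathbb Z}\bigvee_{i=1}^n\bigvee_ja_{\alpha,i-s,j}x_{ij}.$$
Hence $n^{-1}\ell_n^{\mathbf Y}(\mathbf x,\dots,\mathbf x)\to\sum_\alpha\bigvee_{i,j}a_{\alpha ij}x_j$, and
$$n^{-1}\ell^{\mathbf X}_n(\boldsymbol\tau,\dots,\boldsymbol\tau)\to\sum_\alpha E\bigvee_{i,j}a_{\alpha ij}S_{ij}.\tag{11}$$

Put $\nu_r=\sum_{c=0}^{D_r-1}\bigvee_{j:[j]_r=c}x_j$. For the process (9),
$$\ell_1^{\mathbf Y}(\mathbf x)=\sum_{r=0}^Lw_r\nu_r+w_{L+1}\nu_L,\qquad\theta_{\mathbf Y}(\mathbf x)\,\ell_1^{\mathbf Y}(\mathbf x)=\frac{w_0\nu_0}K+\sum_{r=0}^Lw_{r+1}\nu_r .$$
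We have $w_{r+1}=\theta w_r$ for $r<L$, and $w_{L+1}=\theta(w_L+w_{L+1})$. So the last sum equals $\theta\ell_1^{\mathbf Y}(\mathbf x)$. As $\nu_0\le\ell_1^{\mathbf Y}(\mathbf x)$, the bounds on $\theta_{\mathbf Y}$ follow.

For $\boldsymbol\tau=\boldsymbol\tau^*$ we have $\mathbf S_n=\mathbf T_n$, and every $\nu_r$ equals $1$ at $\mathbf x=\mathbf T_n$. Thus $\ell_1^{\mathbf X}(\boldsymbol\tau^*)=1$, and (11) becomes (10). $\square$

**Example 1** (Rotation with random restarts). Suppose that $D\le N$, and take $K=N$. Let the variables $U_i$ be uniform on $(0,1)$ and the $\chi_i$ uniform modulo $D$, all independent. Let $\iota(n)$ be the position of the largest of $U_{n-N+1},\dots,U_n$, as in the winnowing scheme of Schleimer *et al.* ([16], 2003). Put
$$A_n=\chi_{\iota(n)}+n-\iota(n).$$
Then $\mathbf T$ is stationary with range $N$, so the model is admissible in the definition of $\Theta$.

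We have $\iota(n+1)\ne\iota(n)$ exactly when the largest of $U_{n-N+1},\dots,U_{n+1}$ is at an end. This has probability $2/(N+1)$. So the mean number of distinct values among $\iota(0),\dots,\iota(D_r-1)$ is at most $1+2D_r/N$. Given the $U_i$, each such value determines one uniformly distributed value of $A_i-i$. Hence $P(E_{rc})\le(1+2D_r/N)/D_r$, and (10) gives
$$\Theta\le\frac{w_0}N+\sum_{r=1}^L\frac{w_r}{b_r}\Big(1+\frac{2D_r}N\Big)+w_{L+1}.\tag{12}$$

**Theorem 5.2.** *Fix $\theta_0\in(0,1)$, and let $\theta\in[\theta_0,1)$, $d$, $k$ and $m$ vary.*

*(i) If $z\to\infty$, then*
$$\Theta\sim F_\theta(z)=(1-\theta)\sqrt{\frac{2\theta\log N}\lambda}\;e^{-\sqrt{2\lambda\log N}}.$$

*(ii) If $z\to0$ and $N\to\infty$, then $1-\Theta\sim\frac12(1-\theta)\log_2N$.*

*Both statements remain true if the infimum is restricted to finitely dependent $\mathbf Y$ and $\mathbf T$, with factors in $\{0,1\}$.*

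**Proof.** (i) For fixed $B$, we have $F_\theta(\sqrt{z^2+B})\sim F_\theta(z)$. Since $\eta$ is arbitrary, Proposition 3.4 gives $\liminf\Theta/F_\theta(z)\ge1$.

For the upper bound, note that $\log N\ge z^2/(2\log(1/\theta_0))$. Hence $N\ge z$ eventually, and $1/N=o(e^{-z})$. Put
$$y=\frac\lambda2+\sqrt{2\lambda\log(N/z)}=z+\frac\lambda2+o(1),\qquad L=\lfloor y/\lambda\rfloor,\qquad b_r=\lfloor e^y\theta^r\rfloor .$$
Then $b_r\ge1$ for $r\le L$, and
$$\log D\le\sum_{r=1}^L(y-r\lambda)=L\Big(y-\frac\lambda2\Big)-\frac{\lambda L^2}2\le\frac{(y-\lambda/2)^2}{2\lambda}=\log\frac Nz .$$
We have $\theta^{L+1}\le e^{-y}\le\theta^L$, and $1/\lfloor x\rfloor\le1/x+2/x^2$ for $x\ge1$. Therefore
$$\sum_{r=1}^L\frac{w_r}{b_r}\le(1-\theta)e^{-y}\sum_{r=1}^L\big(1+2\theta^{L-r}\big)\le\Big(\frac{1-\theta}\lambda y+2\Big)e^{-y}.$$
By (12),
$$\Theta\le\frac1N+\Big(1+\frac2z\Big)\Big(\frac{1-\theta}\lambda y+2\Big)e^{-y}+e^{-y}=(1+o(1))F_\theta(z).$$

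(ii) Take $L=\lfloor\log_2N\rfloor$ and $b_r=2$ in (12). This gives
$$1-\Theta\ge\sum_{r=1}^Lw_r\Big(\frac12-\frac{2^r}N\Big)\ge\frac\theta2\big(1-\theta^L\big)-2(1-\theta).\tag{13}$$
When $L\to\infty$ and $\lambda L\to0$, the right side is asymptotic to $\frac12(1-\theta)L$. Proposition 4.2 gives the matching bound.

The last assertion holds because only Example 1 was used to bound $\Theta$ from above. $\square$

**Corollary 5.3.** *Let the parameters vary with $\theta\in[\theta_0,1)$ and $N\ge2$. Then $\Theta\to1$ if and only if $(1-\theta)\log N\to0$. Likewise, $\Theta\to0$ if and only if $(1-\theta)\log N\to\infty$.*

**Proof.** The ratio $(1-\theta)/\lambda$ lies in $[\theta_0,1]$. The second equivalence thus follows from Theorem 5.2(i) and Proposition 3.4. In the first, sufficiency follows from Proposition 4.2.

Conversely, suppose that $\Theta\to1$. With $L=0$, (12) gives $\Theta\le(1+\theta)/2$, so $\theta\to1$. Then (13) forces $\theta^{\lfloor\log_2N\rfloor}\to1$. $\square$

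**Example 2** (Independent factors). If the $A_n$ are i.i.d., then (10) becomes
$$\theta_{\mathbf X}(\boldsymbol\tau^*)=\frac{w_0}K+\sum_{r=1}^Lw_rD_{r-1}\Big(1-(1-1/D_r)^{b_r}\Big)+w_{L+1}.\tag{14}$$

- With $L=1$ and $b_1,K\to\infty$, this tends to $\theta\big(1-(1-\theta)/e\big)$.
- With $b_r=2$ and $L,K\to\infty$, it tends to $1-(1-\theta)\big(1+\frac\theta{4-2\theta}\big)$.

Let $\theta\to0$ in the first case and $\theta\to1$ in the second. It follows that neither of the constants $1-e^{-1}$ and $3/2$ in Proposition 2.2 can be improved.

The index already decreases in dimension two. For $L=1$, $b_1=2$ and $K\to\infty$, (14) tends to $\theta-\theta(1-\theta)/4$.

**Remark 5.4.** We have not determined the limit of $\Theta$ when $(1-\theta)\log N$ tends to a positive constant. Nor have we found the exact worst case for i.i.d. factors at intermediate values of $\theta$.

## 6. An application to rotating sampling

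Suppose that one instrument serves $d=D$ stations and visits station $A_n$ at time $n$. The recorded series is $\bigvee_jX_{nj}=Y_{n,A_n}$, and its extremal index is $\theta_{\mathbf X}(\boldsymbol\tau^*)$.

Take the model (9) with $\theta=1/2$, $(b_1,\dots,b_4)=(16,8,4,2)$ and $d=K=1024$. By Proposition 5.1, every station, and every weighted maximum over stations, has extremal index between $0.5$ and $0.5005$. The mean cluster size is thus at most $2$.

If the stations are chosen independently at random, (14) gives an index of about $0.41$. By Proposition 2.2, no network satisfying (a) and (c) with $\theta_{\mathbf Y}\ge1/2$ could give less than $0.316$ under such a design.

If the stations are visited in cyclic order, $A_n=A_0+n$, then $P(E_{rc})=1/D_r$ and
$$\theta_{\mathbf X}(\boldsymbol\tau^*)=\frac{w_0}K+\sum_{r=1}^4\frac{w_r}{b_r}+w_5=\frac1{2048}+\frac3{32}\approx0.094 .$$
These factors are not mixing, but this value is still the true extremal index. Indeed, given $A_0$, the maximum of $n$ recorded values is Fréchet with scale $n\,\theta_{\mathbf X}(\boldsymbol\tau^*)+O(1)$.

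The cyclic record therefore has mean cluster size above $10$, more than five times that of any fixed set of stations.
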